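# On the interplay of smoothing and tail biases for the functional Weibull tail-coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the functional Weibull tail-coefficient carry a smoothing bias and a tail bias. We ask whether the best achievable error is of the order of their sum, and show that it need not be. We assume a small ball probability of exponential type, Hölder conditions on the coefficient and the scale at the point of interest, and a bound $Au^\rho$ on the remainder of the conditional log-quantile function. In this model, the order of the pointwise minimax risk is determined for every $\rho<0$, and its exact constant is found in several regimes. There is a transition at $\rho=-1$, caused by the frailty that smoothing creates. Two estimators, tuned with the constants of the model, attain the rates.

**Keywords** – Weibull tail-coefficient, functional covariate, minimax risk, frailty.

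**AMS Subject classifications** – 62G32, 62C20, 62R10.

## 1 Introduction

A positive random variable has a Weibull tail with coefficient $\theta>0$ when its quantile of exceedance probability $e^{-u}$ equals $u^\theta\ell(u)$, with $\ell$ slowly varying. We call $u$ the *depth* of this quantile. A sample of size $n$ reaches depth about $\log n$. The usual estimators of $\theta$ therefore have a bias of order roughly $(\log n)^\rho$, where $\rho<0$ is a second order parameter, see [5, 8]. Efficiency bounds are given in [1], and finite dimensional covariates are considered in [4, 9, 11, 19].

Gardes and Girard [7] introduced the coefficient $\theta(x)$ associated with a functional covariate $X$, and estimated it from log-spacings of kernel quantiles. Their limit theorem requires the conditional survival functions to be asymptotically equivalent across the smoothing ball. When $-\log\mathbb P(d(X,x)\le h)$ is of order $h^{-\gamma}$, their Corollary 1 needs $\gamma<1/(1+|\rho|)$. This excludes Brownian motion, for which $\gamma=2$. For such covariates the ball contains responses with different tails, and the smoothing bias, like the tail bias, is a power of $\log n$. Is the best achievable error simply of the order of the sum of these two biases?

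We show that it need not be, under Hölder conditions at $x$ and a bound $Au^\rho$ on the remainder of the log-quantile function. The variation of the conditional law inside the ball acts as a frailty, that is, as an unobserved random factor in the hazard rate. Far enough in the tail, this frailty can imitate a change of $\theta$.

When $\rho\ge-1$, the imitation is possible at all the depths where the tail bias is small. In the Lipschitz case with $\gamma|\rho|=1$, the minimax risk then exceeds the sum of the two biases by a factor of order $\log\log n/\log\log\log n$. When $\rho<-1$, there is a range of depths in which the tail bias is small and the frailty can still be removed. The extra factor disappears, and the exponent contributed by the roughness of the scale is multiplied by $|\rho|$.

The closest minimax results we know concern regression [15, 17] and conditional distribution functions [3] with functional covariates, where no tail approximation is involved. Our arguments borrow from the theory of frailty. Mixing exponential laws produces a decreasing hazard rate [18], and a positive stable frailty changes the shape of a Weibull law [12]. Ishwaran [13] studied uniform rates for the shape of a Weibull mixture under moment restrictions on the frailty. Here the frailty lies in a shrinking interval and acts on both shape and scale, and the components are only approximately Weibull.

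Section 2 contains the model, the estimators and the minimax theorems. Section 3 treats particular cases, including Brownian covariates. All proofs are given in Section 4.

## 2 Main results

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in E\times(0,\infty)$, where $(E,d)$ is a semi-metric space. The point $x\in E$ and the law of $X$ are fixed. Write $B(x,h)$ for the closed ball and $\varphi_x(h)=\mathbb P(X\in B(x,h))$.

**(A.1)** The law of $X$ is non-atomic, and $\log\varphi_x(h)\sim-\kappa h^{-\gamma}$ as $h\to0$, for some $\kappa,\gamma>0$.

Each conditional survival function $\bar F(.|z)$ is continuous and strictly decreasing on $[0,\infty)$. Its inverse is $q(.|z)$, and $Q(u|z):=\log q(e^{-u}|z)$. Fix $0<\underline\theta<\bar\theta$, $L_\theta,L_c>0$ and $\beta_\theta,\beta_c\in(0,1]$. Fix also a positive, continuous, non-increasing function $b$ on $(0,\infty)$, regularly varying at infinity with index $\rho<0$.

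**(A.2)** There are functions $\theta:E\to[\underline\theta,\bar\theta]$ and $c:E\to(0,\infty)$ such that, for all $z\in E$ and $u\ge1$,
$$|Q(u|z)-\theta(z)\log u-\log c(z)|\le b(u).$$

**(A.3)** For all $z\in E$, $\ |\theta(z)-\theta(x)|\le L_\theta\, d(z,x)^{\beta_\theta}$ and $|\log c(z)-\log c(x)|\le L_c\,d(z,x)^{\beta_c}$.

Condition **(A.2)** is a Weibull counterpart of the class of Hall and Welsh [10]. It bounds the remainder itself, whereas [7] controls its derivative. Condition **(A.3)** is imposed only at $x$. Global Hölder conditions are discussed in Proposition 2.

Let $R_n(\hat\theta)$ be the supremum of $\mathbb E|\hat\theta-\theta(x)|$ over all conditional laws satisfying **(A.2)** and **(A.3)**. The minimax risk $R_n$ is the infimum of $R_n(\hat\theta)$ over all estimators. Put
$$N=\log n,\qquad r_n=(\kappa/N)^{1/\gamma},\qquad a_n=L_\theta r_n^{\beta_\theta},\qquad w_n=L_cr_n^{\beta_c},$$
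$$W_n=w_n+a_n\log N,\qquad \Lambda_n=W_n/b(N).$$
To first order, $r_n$ is the distance from $x$ to its nearest neighbour. Thus $a_n$ is the smoothing bias, $b(N)$ is the tail bias, and $W_n$ measures the heterogeneity of the deepest observable log-quantiles near $x$.

As in [7], consider the kernel estimators
$$\hat{\bar F}_n(y|x)=\frac{\sum_{i}K(d(x,X_i)/h_n)\mathbb I\{Y_i>y\}}{\sum_iK(d(x,X_i)/h_n)},\qquad \hat q_n(\alpha|x)=\inf\{y:\hat{\bar F}_n(y|x)\le\alpha\},$$
where $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$. Let $\hat Q(u)=\log\hat q_n(e^{-u}|x)$. Fix $\eta\in(0,1/3)$ and put $\zeta=\{1-(1+\eta)^{-\gamma}\}/8$. Our two estimators use the uniform kernel and $h_n=(1+\eta)r_n$. They are projected onto $[\underline\theta,\bar\theta]$, and set to $\underline\theta$ if the ball is empty.

The first one uses a single log-spacing, between the depths $t_n=\zeta N$ and $s_n=t_n(2+\Lambda_n)^{-(1-\eta)/|\rho|}$:
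$$\hat\theta_n^{(1)}=\frac{\hat Q(t_n)-\hat Q(s_n)-(1+\eta)(w_n+a_n\log s_n)}{\log(t_n/s_n)}.\tag{1}$$
The subtracted term reflects the fact that mixing can only make a tail look heavier.

**Theorem 1.** *Suppose* **(A.1)** *holds and $ub(u)\to b_\infty\in(0,\infty]$ as $u\to\infty$, so that $\rho\ge-1$. Then,*
$$R_n\asymp R_n(\hat\theta_n^{(1)})\asymp b(N)+\frac{W_n}{\log(2+\Lambda_n)}.\tag{2}$$
*If moreover $\Lambda_n\to\infty$, then*
$$R_n\sim\frac{|\rho|\,W_n}{\log\Lambda_n}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{R_n(\hat\theta_n^{(1)})}{R_n}\le\frac{1+\eta}{1-\eta}.$$

When $\Lambda_n\to\infty$, the two depths in (1) are far apart. The next result shows why. It applies to the whole family of [7], which uses quantiles of orders $\tau_1\alpha_n,\dots,\tau_J\alpha_n$ for fixed $\tau_j\in(0,1]$.

**Proposition 1.** *Suppose* **(A.1)** *holds and $ub(u)\to\infty$. Take any kernel $K$ as above and any nonrandom $h_n$ and $\alpha_n\to0$ such that $n\varphi_x(h_n)\alpha_n\to\infty$. If $\hat\theta_n$ is a measurable function of $\{\hat q_n(\alpha|x),\ \alpha_n^2\le\alpha\le\alpha_n\}$, then*
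$$\liminf_{n\to\infty}R_n(\hat\theta_n)/\{b(N)+W_n\}>0.$$

Over our class, such estimators thus lose at least a factor of order $\log(2+\Lambda_n)$.

We now turn to the case $\rho<-1$. The idea is that the Laplace transform of a bounded frailty is close to a polynomial, and can be cancelled by a divided difference. Let
$$\omega_n=\frac{10}{\underline\theta}\max\{W_n,N^{(\rho-1)/2}\},\qquad v(m)=\min\Big\{\frac{\zeta N}{m^2},\frac1{2e^2\omega_nm}\Big\}.$$
Let $m_n$ be the smallest integer $m\ge2$ such that
$$\{2e\,\omega_n\,m\,v(m)\}^m\le N^{\rho-1},\tag{3}$$
and put $v_n=v(m_n)$. The left-hand side of (3) is at most $e^{-m}$, so $m_n=O(\log N)$. Let $\mathcal T$ be the set of roots of $P(t)=(t-2)(t-3)\prod_{j=1}^{m_n}(1-t/j^2)$, and define
$$\lambda_t=\Big(P'(t)\int_0^\infty\frac{ds}{P(-s)}\Big)^{-1},\qquad t\in\mathcal T,$$
$$\Psi_n(\vartheta)=\sum_{t\in\mathcal T}\lambda_t\,\frac{e^{-\omega_nv_nt}}{v_nt}\Big\{e^{v_nt}\,\hat{\bar F}_n\big(t^\vartheta\hat q_n(e^{-v_n}|x)\,\big|\,x\big)-1\Big\}.$$
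The estimator $\hat\theta_n^{(2)}$ is the smallest minimizer of $|\Psi_n|$ among the multiples of $1/n$ within distance $\omega_n/\sqrt{\log N}$ of $\hat\theta_n^{(1)}$. Its risk involves the depth
$$u_n=\begin{cases}1/(w_n\log N)&\text{if }\beta_c<\gamma,\\ N(\log\log N/\log N)^2&\text{if }\beta_c=\gamma,\\ N&\text{if }\beta_c>\gamma.\end{cases}$$

**Theorem 2.** *Suppose* **(A.1)** *holds and $\rho<-1$. Then,*
$$R_n\asymp R_n(\hat\theta_n^{(2)})\asymp a_n+b(u_n).$$
*If moreover $b(u_n)=o(a_n)$, then $R_n\sim a_n$ and $\limsup R_n(\hat\theta_n^{(2)})/R_n\le1+\eta$.*

In this regime, the heterogeneity of the scale affects the rate only by reducing the usable depth from $N$ to $u_n$.

The two theorems cover $b(u)=Au^\rho$ for all $A>0$ and $\rho<0$. They leave out only those envelopes of index $-1$ for which $ub(u)$ tends to zero or has no limit. Both estimators use the constants of the model, and adaptation is not studied here.

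## 3 Examples

For power envelopes, substitution in Theorems 1 and 2 gives the exponent of the rate.

**Corollary 1.** *Suppose* **(A.1)** *holds and $b(u)=Au^\rho$. Then, $R_n=(\log n)^{-\mathfrak e+o(1)}$ with*
$$\mathfrak e=\min\Big\{|\rho|,\ \frac{\beta_\theta}\gamma,\ \max(1,|\rho|)\,\frac{\beta_c}\gamma\Big\}.$$

Table 1 gives the finer picture in the Lipschitz case. When $-1\le\rho<0$ and $\gamma|\rho|=1$, the quantities $a_n$, $w_n$ and $b(N)$ have the same order, and $R_n$ is of larger order than their sum. In the last column, the constant jumps at $\rho=-1$ when $\gamma>1$.

| | $\gamma\lvert\rho\rvert<1$ | $\gamma\lvert\rho\rvert=1$ | $\gamma\lvert\rho\rvert>1$ |
|---|---|---|---|
| $-1\le\rho<0$ | $R_n\asymp(\log n)^\rho$ | $R_n\sim\lvert\rho\rvert a_n\dfrac{\log\log n}{\log\log\log n}$ | $R_n\sim\dfrac{\gamma\lvert\rho\rvert}{\gamma\lvert\rho\rvert-1}\,a_n$ |
| $\rho<-1$ | $R_n\asymp(\log n)^\rho$ | $R_n\asymp a_n$ | $R_n\sim a_n$ |

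Table 1: Minimax risk for $b(u)=Au^\rho$ and $\beta_\theta=\beta_c=1$.

**Brownian covariate.** Let $X$ be a standard Brownian motion on $[0,1]$, let $d$ be the uniform distance, and let $x$ belong to the Cameron–Martin space. Then **(A.1)** holds with $\gamma=2$ and $\kappa=\pi^2/8$, see [14]. Take $\beta_\theta=\beta_c=1$ and $b(u)=A\log(e+u)/u$, which is the order of the remainder for gamma and half-normal laws. Theorem 1 gives
$$R_n\sim2a_n=\frac{\pi L_\theta}{\sqrt{2\log n}}.$$
By Proposition 1, the maximal risk of the estimators of [7] is larger by at least a factor of order $\log\log n$.

**Global Hölder conditions.** Let $\psi_1,\psi_2,\dots$ be tent functions of height one with disjoint supports in $[0,1]$, and let $\varsigma_j=\{\kappa/(j\log2)\}^{1/\gamma}$. Consider $X=\sum_j\varsigma_jB_j\psi_j$, where the $B_j$ are independent Bernoulli$(1/2)$ variables. Let $E\subset C[0,1]$ be the set of its values, with the uniform distance. Then $\varphi_x(h)=2^{-\#\{j:\,\varsigma_j>h\}}$, so **(A.1)** holds at every $x\in E$.

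**Proposition 2.** *For this covariate, the orders of the minimax risk in Theorems 1 and 2 are unchanged if the inequalities of* **(A.3)** *are required for all pairs of points of $E$.*

Hence, even under global Hölder conditions, the rates cannot be improved by any result that uses only **(A.1)** about the covariate. We do not claim the lower bounds under global conditions for Gaussian covariates, where concentration of measure may make the problem easier.

## 4 Proofs

Inequalities are meant for $n$ large enough, and remainders are uniform over the model. The constants $C,c_0>0$ do not depend on $n$ and may change from line to line. Potter's bounds ([2], Theorem 1.5.6) are used in the following form: for each $\epsilon>0$,
$$C^{-1}(v/u)^{|\rho|-\epsilon}\le b(u)/b(v)\le C(v/u)^{|\rho|+\epsilon},\qquad 1/4\le u\le v.\tag{4}$$

### 4.1 Preliminary results

The first two lemmas serve the upper bounds. Let $B=B(x,(1+\eta)r_n)$, $a=(1+\eta)a_n$ and $w=(1+\eta)w_n$. On $B$, the functions $\theta$ and $\log c$ differ from their values at $x$ by at most $a$ and $w$. Write $\bar F_B(y)=\mathbb P(Y>y|X\in B)$.

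**Lemma 1.** *Suppose* **(A.1)**–**(A.3)** *hold. The event $\Omega_n=\{\sup_y|\hat{\bar F}_n(y|x)-\bar F_B(y)|\le n^{-3\zeta}\}$ has probability at least $1-3\exp(-n^\zeta)$. If $s\to\infty$ and $s+1\le t\le\zeta N$, then, on $\Omega_n$,*
$$|\hat Q(u)-\theta(x)\log u-\log c(x)|\le w+a\log u+Cb(s),\qquad u\in[s,t],\tag{5}$$
$$\hat Q(t)-\hat Q(s)\ge(\theta(x)-a)\log(t/s)-Cb(s).\tag{6}$$

**Proof of Lemma 1.** One has $n\mathbb P(X\in B)=n^{8\zeta+o(1)}$. By Chernoff's bound, $B$ contains at least $n^{7\zeta}$ design points, except with probability at most $\exp(-n^\zeta)$. Given the indices of these points, their responses are independent with survival function $\bar F_B$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] gives the first claim.

Let $Q_B(u)=\log\bar F_B^{-1}(e^{-u})$. For $z\in B$ and $u\ge1$,
$$|Q(u|z)-\theta(x)\log u-\log c(x)|\le w+a\log u+b(u).\tag{7}$$
A quantile of a mixture lies between the infimum and the supremum of the quantiles of its components, so $Q_B$ also satisfies (7).

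Put $y=\exp Q_B(s)$ and $H=-\log\bar F(y|z)$, with $z\in B$. By (7), $Q(s/2|z)<Q_B(s)$, whence $H\ge s/2$. For $k\ge1$, **(A.2)** then yields
$$Q(kH|z)\ge\log y+(\theta(x)-a)\log k-2b(s/2)=:\log y'.$$
This means that $\bar F(y'|z)\ge\bar F(y|z)^k$. By Jensen's inequality $\bar F_B(y')\ge e^{-ks}$, that is, $Q_B(ks)\ge\log y'$. Thus $Q_B$ satisfies (6).

Finally, on $\Omega_n$ one has $Q_B(u-2n^{-2\zeta})\le\hat Q(u)\le Q_B(u+2n^{-2\zeta})$ for $1\le u\le\zeta N$. Since $n^{-2\zeta}=o(b(N))$, both bounds carry over to $\hat Q$. ∎

**Lemma 2.** *The weights $\lambda_t$ annihilate the polynomials of degree at most $m_n$. Moreover, $\sum_{t\in\mathcal T}\lambda_t\log t=1$ and $|\lambda_t|\le C/t$ for an absolute constant $C$.*

**Proof of Lemma 2.** Write $m=m_n$. Up to a factor, the $\lambda_t$ are the weights of a divided difference on $m+2$ nodes, which gives the first claim. Integrate the partial fraction expansion
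$$\frac1{P(-s)}=-\sum_{t\in\mathcal T}\frac1{P'(t)(s+t)}$$
over $s>0$. Since $\sum_t1/P'(t)=0$, this gives the second claim.

Next, $\int_0^\infty ds/P(-s)$ is bounded below, because $\prod_{j\le m}(1+s/j^2)\le\sinh(\pi\sqrt s)/(\pi\sqrt s)$. For $1\le j\le m$,
$$|P'(j^2)|=|(j^2-2)(j^2-3)|\,\frac{(m-j)!\,(m+j)!}{2j^2(m!)^2}\ge\frac{j^2}{16}.$$
For $t\in\{2,3\}$, $|P'(t)|\ge|\sin(\pi\sqrt t)|/(\pi\sqrt t)>0$. The last claim follows. ∎

The remaining lemmas serve the lower bounds. Fix $\theta_\circ\in(\underline\theta,\bar\theta)$ and a sequence $M\to\infty$ with $M\le N$. By a *mixture* we mean the law of a random pair $(\vartheta,\sigma)$. Given this pair, let $U$ have cumulative hazard
$$H(u)=(u^{\theta_\circ}e^{-\sigma})^{1/\vartheta},$$
so that $U^{\theta_\circ}$ is Weibull with coefficient $\vartheta$ and scale $e^\sigma$. The unconditional cumulative hazard of $U$ is $G(u)=-\log\mathbb Ee^{-H(u)}$. The mixture is *admissible with centre* $\theta_0$ if, for some nonrandom $\sigma_0$,
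$$|\vartheta-\theta_0|\le(1-\eta)a_n,\quad|\sigma-\sigma_0|\le(1-\eta)w_n\quad\text{a.s.},\qquad|\theta_0-\theta_\circ|\log M+|\sigma_0|\to0.$$
The next lemma applies the method of two fuzzy hypotheses, see [20], Chapter 2.

**Lemma 3.** *Suppose* **(A.1)** *holds. There is $\epsilon_0>0$ with the following property. Consider two admissible mixtures with centres $\theta_0,\theta_1$, and the condition*
$$|G_0(u)-G_1(u)|\le\epsilon_0\,u\,b(u).\tag{8}$$

(i) *If $M=N$ and (8) holds on $[1/4,8N]$, then $R_n\ge(1/2-o(1))|\theta_1-\theta_0|$.*

(ii) *If $M=\log(1/\alpha_n)$ and (8) holds on $[M/4,8M]$, the same bound holds for $R_n(\hat\theta_n)$, with $\hat\theta_n$ as in Proposition 1.*

*In particular, $R_n\ge(1-o(1))a_n$, $R_n\ge c_0b(N)$ and $R_n(\hat\theta_n)\ge c_0b(\log(1/\alpha_n))$.*

**Proof of Lemma 3.** By admissibility, $H(u)/u\to1$ and $H'(u)\to1$, uniformly in $u\in[1/4,8M]$ and in $(\vartheta,\sigma)$. The same holds for $G_i$, since $G_i'$ is a weighted mean of $H'$. The increasing map $\Phi=G_1^{-1}\circ G_0$ sends the law of $U$ under mixture 0 to its law under mixture 1. By (8) and the mean value theorem, $|\log(\Phi(u)/u)|\le3\epsilon_0b(u)$ on $[1/2,4N]$ in case (i), and on $[M/2,4M]$ in case (ii).

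Define $\tilde\Phi$ as follows. In case (i), it equals $\Phi$ on $(0,4N]$ and the identity on $[8N,\infty)$. In case (ii), it equals $\Phi$ on $[M/2,4M]$ and the identity outside $(M/4,8M)$. On the remaining intervals, $\log\tilde\Phi$ is interpolated linearly in $\log u$. Then $\tilde\Phi$ is an increasing homeomorphism of $(0,\infty)$ and, by (4),
$$|\log(\tilde\Phi(u)/u)|\le C\epsilon_0b(u),\qquad u\ge1/2.$$
Given $(\vartheta,\sigma)$, the log-quantile of $\tilde\Phi(U)^{\theta_\circ}$ at depth $v\ge1$ is
$$\vartheta\log v+\sigma+\theta_\circ\log(\tilde\Phi(u)/u),\qquad u=H^{-1}(v).$$
The last term vanishes if $u\ge8M$, and otherwise $u/v\to1$ uniformly. Its modulus is therefore at most $b(v)$ when $\epsilon_0$ is small.

We now build two priors. Since the law of $X$ is non-atomic, $E$ has a finite measurable partition into cells of probability at most $n^{-3}$. Under prior $i$, each cell receives an independent pair $(\vartheta,\sigma)$ from mixture $i$. For $z\notin B(x,(1-\eta)r_n)$, the law of $Y$ given $X=z$ is that of $\tilde\Phi(U)^{\theta_\circ}$ if $i=0$, and that of $U^{\theta_\circ}$ if $i=1$, using the pair of the cell of $z$. Inside this ball, it is Weibull with coefficient $\theta_i$ and scale $e^{\sigma_i}$. Every realization satisfies **(A.2)** and **(A.3)**, with $\theta(x)=\theta_i$.

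The probability that some $X_j$ falls in the ball, or that two of them share a cell, is at most $n\varphi_x((1-\eta)r_n)+1/n\to0$. Hence, up to $o(1)$ in total variation, the two samples averaged over the priors can be realized as
$$\big(X_j,\tilde\Phi(U_j)^{\theta_\circ}\big)_{j\le n}\qquad\text{and}\qquad\big(X_j,\Phi(U_j)^{\theta_\circ}\big)_{j\le n},$$
where the $U_j$ are i.i.d. with cumulative hazard $G_0$ and independent of the design. If an estimator takes the same value on both samples with probability $1-o(1)$, its two Bayes risks add up to at least $(1-o(1))|\theta_1-\theta_0|$.

In case (i), the samples coincide except with probability at most $ne^{-G_0(4N)}\to0$.

In case (ii), let $\hat S$ be the kernel survival function of the $U_j$. Given a design with $m\ge1$ points in $B(x,h_n)$, the variable $\hat S(M/2)$ has mean $p=e^{-G_0(M/2)}\ge2\alpha_n$ and variance at most $Cp/m$. The variable $\hat S(4M)$ has mean $o(\alpha_n^2)$. Since $m\alpha_n\to\infty$ in probability, Chebyshev's and Markov's inequalities show that $\hat S(M/2)>\alpha_n$ and $\hat S(4M)\le\alpha_n^2$ with probability $1-o(1)$. All quantiles of $\hat S$ with orders in $[\alpha_n^2,\alpha_n]$ then lie in $[M/2,4M]$, where $\tilde\Phi=\Phi$. Quantiles commute with increasing homeomorphisms, so $\hat\theta_n$ takes the same value on both samples.

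For the last claims, first take $H(u)=u$ for both mixtures, with centres $\theta_\circ\pm(1-\eta)a_n$, and let $\eta\to0$. Then take the degenerate mixtures $G_0(u)=u$ and $G_1(u)=u(u/M)^{-\Delta}$, where $\Delta=\epsilon b(M)$, with centres $\theta_\circ$ and $\theta_\circ/(1-\Delta)$. By (4),
$$|G_0(u)-G_1(u)|\le2\Delta u|\log(u/M)|\le C\epsilon\,ub(u)$$
on $[1/4,8M]$, so (8) holds for small $\epsilon$. ∎

Lemma 4 imitates a Weibull hazard by mixing hazards that are tangent to it. The use of tangents goes back to [6], and the mixing weights come from the stable law of index one. By [21], Sections 2.5 and 2.6, Landau's density $f_L$ is continuous and satisfies $\int e^{-yl}f_L(l)\,dl=y^y$ for $y\ge0$. Moreover, $\mu(t):=e^tf_L(-1-\log t)\sim\sqrt{t/(2\pi)}$ as $t\to\infty$. With $I(y,t)=y\log(y/t)-y+t$ and $I(0,t)=t$, the first property reads
$$\int_0^\infty\mu(t)\,e^{-I(y,t)}\,\frac{dt}t=1,\qquad y\ge0.\tag{9}$$

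**Lemma 4.** *Let $s\le M$ and $\Delta>0$ be sequences such that $\log s\ge c_0\log N$, $\Delta\log N\to0$ and $\Delta M\to\infty$. Suppose $\Delta s$ tends to $0$ or to $\infty$. Put*
$$T(u)=u(u/s)^{-\Delta},\qquad H_\xi(u)=e^{-\xi w_n}u^{1-\xi a_n},\qquad\bar\xi=\Delta\,\frac{\log(M/s)+5}{w_n+a_n\log M}.$$
*There is a random variable $\xi\in[0,\bar\xi]$ such that $G=-\log\mathbb Ee^{-H_\xi}$ has the following properties.*

(i) *If $\Delta s\to\infty$, then $G(u)=\min\{u,T(u)\}+O(1)$ uniformly on $[1/4,8M]$, and $G(u)\to u$ uniformly on compact subsets of $[1/4,\infty)$.*

(ii) *If $\Delta s\to0$, then $G(u)=T(u)+o(1)$ uniformly on $[1/4,8M]$.*

*If moreover $\bar\xi\le2(1-2\eta)/\theta_\circ$, then $G$ and $T$ correspond to admissible mixtures whose centres differ by at least $\theta_\circ\Delta$.*

**Proof of Lemma 4.** For $v\in[s,9M]$, define $\xi(v)\in(0,1/a_n)$ by $H'_{\xi(v)}(v)=T'(v)$, that is,
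$$\xi(v)(w_n+a_n\log v)-\log(1-\xi(v)a_n)=\Delta\log(v/s)-\log(1-\Delta).\tag{10}$$
Then $\xi(v)\le\Delta\{\log(v/s)+2\}/(w_n+a_n\log v)$. This bound increases with $v$, so $\xi(v)\le\bar\xi$. It also shows that $\xi(v)w_n\to0$ and that
$$\Delta_v:=\Delta-\xi(v)a_n\ \ge\ \Delta\,\frac{\log s-2}{\log v}\ \ge\ c_0\Delta.$$
Differentiating (10) gives
$$|d\log\Delta_v/d\log v|\le1/\log s.\tag{11}$$

One has $H'_{\xi(v)}(u)=T'(u)(u/v)^{\Delta_v}$, and $T'\to1$ uniformly on $[1/4,9M]$. Therefore, uniformly in $v$ and in $u\in[1/4,8M]$,
$$g_v(u):=\int_v^u\big(H'_{\xi(v)}-T'\big)=(1+o(1))\,\Delta_vI(u,v).$$
The elementary inequalities $(\sqrt u-\sqrt v)^2\le I(u,v)\le(u-v)^2/v$ yield
$$c_0(\sqrt{\Delta u}-\sqrt{\Delta v})^2\le g_v(u)\le2\Delta(u-v)^2/v.\tag{12}$$
On $[s,9M]$, consider the measure $\varpi(dv)=\mu(\Delta_vv)\exp\{H_{\xi(v)}(v)-T(v)\}\,dv/v$. It satisfies
$$\int e^{-H_{\xi(v)}(u)}\varpi(dv)=e^{-T(u)}\Sigma(u),\qquad\Sigma(u):=\int_s^{9M}\mu(\Delta_vv)e^{-g_v(u)}\frac{dv}v.$$
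Taking $u=1$ shows that its mass is $(1+o(1))\Sigma(1)$.

**(i)** With $y=\sqrt{\Delta v}$, one has $\mu(\Delta_vv)\,dv/v\asymp dy$. By the lower bound in (12), $\Sigma$ is bounded on $[1/4,8M]$ and tends to zero uniformly on compact sets. For $u\in[s,8M]$, restricting the integral to $0\le y-\sqrt{\Delta u}\le1$ and using the upper bound in (12) gives $\Sigma(u)\ge c_0$.

The mass of $\varpi$ thus tends to zero. Let the law of $\xi$ be the image of $\varpi$ under $v\mapsto\xi(v)$, completed by an atom of mass $p_0\to1$ at zero. Then
$$e^{-G(u)}=p_0e^{-u}+e^{-T(u)}\Sigma(u).$$
Since $T(u)\le u$ exactly when $u\ge s$, claim (i) follows.

**(ii)** We show that $\Sigma\to1$ uniformly. It is then enough to normalize $\varpi$ and take its image. By a subsequence argument, we may consider a sequence $u$ for which $\Delta u$ is either bounded or tends to infinity.

In the first case, we may assume that $\Delta_{1/\Delta}\,u\to y\in[0,\infty)$. Substitute $t=\Delta_vv$. By (11), $dv/v=(1+o(1))\,dt/t$, and the range of $t$ exhausts $(0,\infty)$. For fixed $t$ one has $v\asymp1/\Delta$, hence $\Delta_v\sim\Delta_{1/\Delta}$ and $g_v(u)\to I(y,t)$. By (12), $g_v(u)\ge c_0t-C$, and $\int_0^1\mu(t)\,dt/t<\infty$ by (9). Dominated convergence and (9) give $\Sigma(u)\to1$.

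In the second case, the region $\Delta_vv<1$ contributes $O(e^{-c_0\Delta u})$. Elsewhere, substitute $y=2\sqrt{\Delta_u}(\sqrt v-\sqrt u)$, whose range exhausts $\mathbb R$. The integrand tends to $e^{-y^2/2}/\sqrt{2\pi}$, and is at most $Ce^{-c_0y^2}$ by (12). Again $\Sigma(u)\to1$.

For the last claim, $H_\xi$ corresponds to $\vartheta=\theta_\circ/(1-\xi a_n)$ and $\sigma=\vartheta\xi w_n$. Hence $0\le\vartheta-\theta_\circ\le2(1-\eta)a_n$ and $0\le\sigma\le2(1-\eta)w_n$, and this mixture is admissible with centre $\theta_\circ+(1-\eta)a_n$. The degenerate mixture $T$ is admissible with centre $\theta_\circ/(1-\Delta)+(1-\eta)a_n$. ∎

When $\rho<-1$, the tolerance $ub(u)$ in (8) tends to zero, and a more accurate imitation is needed. We replace the large jumps of a stable subordinator by a signed measure with bounded support. Its positive and negative parts are then assigned to the two hypotheses.

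**Lemma 5.** *Suppose $\rho<-1$, $\beta_c\le\gamma$ and $M=N$. Let $\Delta=\epsilon b(u_n)$, with $\epsilon>0$ fixed and small enough. There are two admissible mixtures, with centres $\theta_\circ$ and $\theta_\circ/(1-\Delta)$, that satisfy (8) on $[1/4,8N]$.*

**Proof of Lemma 5.** Put
$$\chi=\frac{(|\rho|-1)\beta_c}{4\gamma},\qquad A_0=\frac{2(1-\rho)}\chi,\qquad\tau=\frac{w_n}{2\bar\theta(A_0+1)},\qquad r=\lceil|\rho|\rceil+1,$$
and $T(u)=u(\tau u)^{-\Delta}$. Since $1/u_n\le C\tau\log^2N$, one has $\Delta/\tau=o(N^{-3\chi})$.

*Step 1: a peaked exponential sum.* Let $k=\lfloor c_1\log N\rfloor$ if $\beta_c<\gamma$, and $k=\lfloor c_1\log N/\log\log N\rfloor$ if $\beta_c=\gamma$. Put $m=kr$, $y_0=\min(1,8N\tau/m)$ and $v_0=y_0/m$. For a small constant $c_1>0$,
$$(8/y_0)^m\le N^\chi\qquad\text{and}\qquad v_0/\tau\asymp u_n.$$
Consider the polynomial $F(y)=\prod_{i=1}^{k-1}\{1-y/\sin^2(i\pi/k)\}$. It is the normalized Fejér kernel: $F(\sin^2\phi)=\sin^2(k\phi)/(k\sin\phi)^2$. Thus $0\le F(y)\le\min\{1,1/(k^2y)\}$ on $[0,1]$. Also, $F(-y)\ge1+k^2y/\pi^2$ for $y\ge0$, and the leading coefficient of $F$ has modulus $4^{k-1}/k^2$. Define
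$$\Pi(v)=e^{-v}F\Big(\frac{1-e^{-v/m}}{y_0}\Big)^r=\sum_{j=0}^mp_je^{-vz_j},\qquad z_j=1+j/m\in[1,2].$$
As a polynomial in $e^{-v/m}$, each factor $\sin^2(i\pi/k)-(1-e^{-v/m})/y_0$ has coefficients of total modulus at most $2/y_0$. Hence $\sum_j|p_j|\le(8/y_0)^m\le N^\chi$. Moreover,
$$|\Pi(v)|\le C(1+v/v_0)^{-r}\ \ (0\le v\le8N\tau),\qquad\Pi(-t)\ge e^t(1+c_0t/v_0)\ \ (t\ge0).\tag{13}$$
For the first bound, the argument of $F$ lies in $[0,1]$. If $v\le m$, it is at least $v/(2my_0)$. If $v>m$, then $y_0=1$ and $|\Pi(v)|\le e^{-v}(2/k^2)^r$. The second bound follows from $e^{t/m}-1\ge t/m$.

*Step 2: a signed Lévy measure.* For $t,z>0$, let
$$f_t(z)=e^{-tz}\Big(1-\frac1{\Pi(-t)}\sum_{j:\,z_j\le z}p_je^{tz_j}\Big),\qquad f(z)=\frac{\sin\pi\Delta}\pi\int_0^\infty t^{-\Delta}f_t(z)\,dt.$$
The function $f_t$ vanishes on $[2,\infty)$, and its Laplace transform at $v$ is $\{1-\Pi(v)/\Pi(-t)\}/(v+t)$. By (13), its variation on $[1,2]$, jumps included, is at most $(1+2N^\chi)e^{-t}$.

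Let $\nu=-df/\tau$, a signed measure on $(0,2]$. On $(0,1)$ it has the positive density $(1-\Delta)z^{\Delta-2}/(\tau\Gamma(\Delta))$, and $|\nu|([1,2])\le CN^\chi\Delta/\tau$. Recall that $v^{-\Delta}=\pi^{-1}\sin(\pi\Delta)\int_0^\infty t^{-\Delta}(v+t)^{-1}dt$. With $v=\tau u$, an integration by parts gives
$$T(u)-\int(1-e^{-\tau uz})\,\nu(dz)=u\,\Pi(v)\,\frac{\sin\pi\Delta}\pi\int_0^\infty\frac{t^{-\Delta}\,dt}{(v+t)\Pi(-t)}.$$
Use (13), $v+t\ge2\sqrt{vt}$ and $v_0^{-\Delta}\to1$. For $u\in[1/4,8N]$, we obtain
$$\Big|T(u)-\int(1-e^{-\tau uz})\,\nu(dz)\Big|\le C\Delta u\Big(\frac u{u_n}\Big)^{-1/2}\Big(1+\frac u{u_n}\Big)^{-r}\le C\epsilon\,ub(u),\tag{14}$$
where the last inequality follows from (4) and $C$ does not depend on $\epsilon$.

*Step 3: two bounded frailties.* Let $z_*=N^{\rho-2}$. We replace the jumps smaller than $z_*$ by the drift
$$d_0=\tau\int_0^{z_*}z\,\nu(dz)=\frac{(1-\Delta)z_*^\Delta}{\Gamma(1+\Delta)}=1+O(\Delta\log N)=1+o(\tau).$$
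This changes the integral in (14) by at most $u^2z_*=o(ub(u))$, uniformly on $[1/4,8N]$.

Let $\nu_0$ be the positive part of $\nu$ restricted to $(z_*,2]$. Let $\nu_1$ be the negative part of $\nu$, which is carried by $[1,2]$. Both satisfy
$$\int z\,\nu_i(dz)\le C(\log N+N^\chi)\Delta/\tau\le N^{-\chi}.$$
Let $S_i$ be compound Poisson with Lévy measure $\nu_i$. Take $\lambda=(\chi/2)\log N$ and use $e^{\lambda z}-1\le ze^{2\lambda}/2$ on $[0,2]$. This gives $\mathbb Ee^{\lambda S_i}\le2$, and therefore $\mathbb P(S_i>A_0)\le2N^{\rho-1}$. With $S_i'=\min(S_i,A_0)$, for all $v\ge0$,
$$0\le\mathbb Ee^{-vS_i'}-\mathbb Ee^{-vS_i}\le e^{-vA_0}\,\mathbb P(S_i>A_0)\le2N^{\rho-1}\,\mathbb Ee^{-vS_i'}.$$
Truncation thus changes the log-Laplace transform by $O(N^{\rho-1})=o(ub(u))$.

Define the two mixtures by $H(u)=(d_0+\tau S_0')u$ and $H(u)=(1+\tau S_1')T(u)$. By the choice of $\tau$, they are admissible with the announced centres. The previous estimates give
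$$G_1(u)-G_0(u)=T(u)-\int(1-e^{-\tau uz})\,\nu(dz)+\int\big(e^{-\tau uz}-e^{-\tau T(u)z}\big)\nu_1(dz)+o(ub(u)).$$
Since $|T(u)-u|\le C\Delta u\log N$, the last integral is $O(\tau\Delta ue^{-\tau u/2}\log N)$. By (4), $\Delta\le Cb(u)(1+\tau u\log^2N)^r$. That integral is therefore $O(\tau(\log N)^{2r+1}ub(u))=o(ub(u))$. Together with (14), this proves (8) for small $\epsilon$. ∎

### 4.2 Proofs of main results

**Proof of Theorem 1.** *Upper bound.* This part holds for every $\rho<0$. Since $\Lambda_n\le N^{|\rho|+o(1)}$, one has $s_n\to\infty$. By Lemma 1, on $\Omega_n$,
$$-a\log\frac{t_n}{s_n}-Cb(s_n)\le\hat Q(t_n)-\hat Q(s_n)-\theta(x)\log\frac{t_n}{s_n}\le2w+a\log(s_nt_n)+Cb(s_n).$$
The midpoint of this interval is $w+a\log s_n$, the term subtracted in (1). By (4), $b(s_n)\le Cb(N)(2+\Lambda_n)^{1-\eta^2}$. Hence, on $\Omega_n$,
$$|\hat\theta_n^{(1)}-\theta(x)|\le|\rho|\,\frac{(1+\eta)W_n+Cb(N)(2+\Lambda_n)^{1-\eta^2}}{(1-\eta)\log(2+\Lambda_n)}.\tag{15}$$
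The complement of $\Omega_n$ contributes $o(b(N))$ to the risk. This proves the upper bound in (2). If $\Lambda_n\to\infty$, the right-hand side of (15) is equivalent to $\frac{1+\eta}{1-\eta}|\rho|W_n/\log\Lambda_n$.

*Lower bound.* Lemma 3 gives $R_n\ge c_0b(N)$, which suffices along subsequences where $\Lambda_n$ is bounded. We may therefore assume that $\Lambda_n\to\infty$. Let $M=N$ and
$$\Delta=\frac{2(1-3\eta)|\rho|W_n}{\theta_\circ\log\Lambda_n}.$$
Then $\Delta\log N\to0$ and $\log(\Delta/b(N))\sim\log\Lambda_n$. In particular, $\Delta N\to\infty$. Choose $s_0$ with $b(s_0)=\Delta$. By (4),
$$\log(N/s_0)\sim|\rho|^{-1}\log\Lambda_n\qquad\text{and}\qquad\log s_0\ge c_0\log N.$$
Put $s=s_0/k_n$, where $k_n\to\infty$ so slowly that these two relations also hold for $s$. If $b_\infty=\infty$, we require in addition that $\Delta s=s_0b(s_0)/k_n\to\infty$. If $b_\infty<\infty$, then $\Delta s\to0$. In both cases $\Delta=o(b(s))$, and Lemma 4 applies with $\bar\xi\to2(1-3\eta)/\theta_\circ$.

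If $b_\infty<\infty$, Lemma 4(ii) gives $G-T=o(ub(u))$ uniformly on $[1/4,8N]$. If $b_\infty=\infty$, Lemma 4(i) gives $G(u)-\min\{u,T(u)\}=o(ub(u))$ uniformly. The minimum equals $T(u)$ for $u\ge s$. For $1/4\le u\le s$, (4) yields
$$0\le T(u)-u\le2\Delta u\log(s/u)\le C\frac{\Delta}{b(s)}\,ub(u)=o(ub(u)).$$
Thus $G$ and $T$ satisfy (8) in both cases. By Lemma 3(i),
$$R_n\ge(1/2-o(1))\,\theta_\circ\Delta=(1-3\eta-o(1))\frac{|\rho|W_n}{\log\Lambda_n}.$$
Since $R_n$ does not depend on $\eta$, letting $\eta\to0$ in both bounds completes the proof. ∎

**Proof of Proposition 1.** Let $M=\log(1/\alpha_n)$, so that $M\to\infty$ and $M\le N$. By Lemma 3, $R_n(\hat\theta_n)\ge c_0b(M)\ge c_0b(N)$. It remains to treat those $n$ for which $b(M)<W_n$.

Along them, $\log M\ge c_0\log N$ and $MW_n\ge Mb(M)\to\infty$. Apply Lemma 4(i) with $s=M/4$ and $\Delta=\epsilon W_n$. Then $\bar\xi\le C\epsilon$, so both mixtures are admissible for small $\epsilon$. On $[M/4,8M]$ one has $G-T=O(1)=o(ub(u))$. Lemma 3(ii) gives $R_n(\hat\theta_n)\ge c_0W_n$. ∎

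**Proof of Theorem 2.** Lemma 3 gives $R_n\ge(1-o(1))a_n$ and $R_n\ge c_0b(N)$. When $\beta_c\le\gamma$, Lemmas 3 and 5 give $R_n\ge c_0b(u_n)$. It remains to prove that
$$R_n(\hat\theta_n^{(2)})\le(1+\eta+o(1))\,a_n+Cb(u_n).\tag{16}$$

*Step 1: the depth $v_n$.* There are four cases.

- If $\min(\beta_\theta,\beta_c)>\gamma$, then $\omega_n\le N^{-1-c_0}$. Hence $m_n$ is bounded and $v_n\asymp N=u_n$.
- If $\beta_c=\gamma<\beta_\theta$, then $\omega_n\asymp1/N$. Hence $m_n=O(\log N/\log\log N)$ and $v_n\ge c_0u_n$.
- If $\beta_c<\min(\gamma,\beta_\theta)$, then $\omega_n\asymp w_n$. Since $m_n=O(\log N)$, again $v_n\ge c_0u_n$.
- If $\beta_\theta\le\min(\gamma,\beta_c)$, then $\omega_n\asymp a_n\log N$ and $v_n\ge c_0/(a_n\log^2N)$. Since $\rho<-1$, $b(v_n)=o(a_n)$.

In all cases $v_n\to\infty$, and
$$b(v_n)\le Cb(u_n)+o(a_n),\qquad b(v_n)=o(\omega_n),\qquad\omega_nv_n\to0.\tag{17}$$
The last relation follows from (3), which gives $\omega_nv_n\le N^{(\rho-1)/m_n}/m_n\le C/\log N$.

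*Step 2: the search grid.* From now on we work on $\Omega_n$. Distinguishing whether or not $\Lambda_n$ exceeds $N^{(|\rho|-1)/4}$, we get from (15) that $\hat\theta_n^{(1)}-\theta(x)=O(\omega_n/\log N)$.

Let $\mathbb E_B$ denote integration over $z$ with respect to the law of $X$ given $X\in B$, and put $\theta^\star=1/\mathbb E_B\{1/\theta(z)\}$. Then $|\theta^\star-\theta(x)|\le a=O(\omega_n/\log N)$. The grid therefore contains a point within $1/n$ of $\theta^\star$.

For $\vartheta$ in the grid, let $D(z)=\vartheta/\theta(z)-1$ and $\bar D=\sup_B|D|$. Since $\log t=O(\log\log N)$ on $\mathcal T$,
$$\mathbb E_BD=\vartheta/\theta^\star-1,\qquad\bar D\le C(|\vartheta-\theta^\star|+a_n),\qquad\bar D\max_{t\in\mathcal T}\log t=o(\omega_n).$$

*Step 3: expansion of $\Psi_n$.* For $z\in B$, put $Z(z)=v_n^{-1}\{\hat q_n(e^{-v_n}|x)/c(z)\}^{1/\theta(z)}$. By (5), $\theta(z)|\log Z(z)|\le2(1+\eta)W_n+Cb(v_n)$. In view of (17), $|Z(z)-1|\le\omega_n/3$.

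Fix $t\in\mathcal T$, and let $u=v_nt\le\zeta N$ and $y=t^\vartheta\hat q_n(e^{-v_n}|x)$. Then $(y/c(z))^{1/\theta(z)}=uZt^D$. Applying **(A.2)** at the depths $uZt^D\exp\{\pm Cb(v_n)\}$, which bracket $-\log\bar F(y|z)$ for $C$ large, shows that
$$-\log\bar F(y|z)=u(Z+e_t),\qquad e_t=D\log t+o(\bar D\log t)+O(b(v_n))=o(\omega_n).$$
Consequently,
$$\frac{e^{-\omega_nu}}u\{e^u\bar F(y|z)-1\}=-\int_0^{Z-1}e^{-u(\omega_n+s)}ds-\int_{Z-1}^{Z-1+e_t}e^{-u(\omega_n+s)}ds,\tag{18}$$
and $0\le\omega_n+s\le2\omega_n$ in both integrals.

The variable $Z$ does not depend on $t$. By Taylor's formula and (3), the first integral differs from a polynomial in $t$ of degree less than $m_n$ by at most
$$\frac{(2\omega_nv_nm_n^2)^{m_n}}{m_n!}\le(2e\,\omega_nv_nm_n)^{m_n}\le N^{\rho-1}.$$
By Lemma 2, its sum against the weights $\lambda_t$ is $O(N^{\rho-1})=o(b(v_n))$.

The second integral equals $e_t\{1+O(\min(1,\omega_nv_nt))\}$. The series $\sum(1+\log t)/t$ converges over the squares. Lemma 2, (17) and dominated convergence therefore give
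$$\sum_{t\in\mathcal T}|\lambda_t|\min(1,\omega_nv_nt)\log t\to0.$$
Since $\sum_t\lambda_t\log t=1$, the weighted sum of the second integrals is $D+o(\bar D)+O(b(v_n))$.

Replacing $\hat{\bar F}_n$ by $\bar F_B$ changes $\Psi_n$ by $O(n^{-2\zeta})$. Applying $\mathbb E_B$ to (18), we thus obtain, uniformly on the grid,
$$\Psi_n(\vartheta)=-\frac{\vartheta-\theta^\star}{\theta^\star}+o(|\vartheta-\theta^\star|+a_n)+O(b(v_n)).$$
At the grid point nearest to $\theta^\star$, this is $o(a_n)+O(b(v_n))$. The same bound then holds at the minimizer of $|\Psi_n|$, whence $|\hat\theta_n^{(2)}-\theta^\star|=o(a_n)+O(b(v_n))$. Combining this with $|\theta^\star-\theta(x)|\le(1+\eta)a_n$, (17) and the probability bound of Lemma 1 proves (16). When $b(u_n)=o(a_n)$, letting $\eta\to0$ gives $R_n\sim a_n$. ∎

**Proof of Proposition 2.** The upper bounds remain valid on the smaller class. For the lower bounds, repeat the constructions with $(L_\theta,L_c)$ replaced by $(\epsilon L_\theta,\epsilon L_c)$, where $\epsilon=3^{-1-1/\gamma}$. This does not change their orders.

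In the proof of Lemma 3, take the cells determined by $B_1,\dots,B_J$, with $J=\lceil3N/\log2\rceil$, and use the cell of $x$ in place of the central ball. Each cell has probability at most $n^{-3}$, so the coupling argument is unchanged. Distinct cells are at distance at least $\varsigma_J\sim3^{-1/\gamma}r_n$. The functions $\theta$ and $\log c$ are constant on each cell, and their oscillations over $E$ are at most $2\epsilon a_n\le L_\theta\varsigma_J^{\beta_\theta}$ and $2\epsilon w_n\le L_c\varsigma_J^{\beta_c}$. They therefore satisfy the global Hölder conditions. ∎

## References

[1] Beirlant, J., Bouquiaux, C., Werker, B. (2006). Semiparametric lower bounds for tail index estimation. *Journal of Statistical Planning and Inference*, 136, 705–729.

[2] Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

[3] Chagny, G., Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electronic Journal of Statistics*, 8, 2352–2404.

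[4] de Wet, T., Goegebeur, Y., Guillou, A., Osmann, M. (2016). Kernel regression with Weibull-type tails. *Annals of the Institute of Statistical Mathematics*, 68, 1135–1162.

[5] Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008). Bias-reduced estimators of the Weibull tail-coefficient. *Test*, 17, 311–331.

[6] Erdős, P., Kővári, T. (1956). On the maximum modulus of entire functions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7, 305–317.

[7] Gardes, L., Girard, S. (2016). On the estimation of the functional Weibull tail-coefficient. *Journal of Multivariate Analysis*, 146, 29–45.

[8] Girard, S. (2004). A Hill type estimate of the Weibull tail-coefficient. *Communications in Statistics - Theory and Methods*, 33, 205–234.

[9] Goegebeur, Y., Guillou, A., Rietsch, T. (2015). Robust conditional Weibull-type estimation. *Annals of the Institute of Statistical Mathematics*, 67, 479–514.

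[10] Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12, 1079–1084.

[11] He, F., Wang, H.J., Tong, T. (2020). Extremal linear quantile regression with Weibull-type tails. *Statistica Sinica*, 30, 1357–1377.

[12] Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika*, 73, 387–396.

[13] Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *The Annals of Statistics*, 24, 1572–1585.

[14] Li, W.V., Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19, 533–597.

[15] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6, 1745–1778.

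[16] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18, 1269–1283.

[17] Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22, 1729–1744.

[18] Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. *Technometrics*, 5, 375–383.

[19] Rutikanga, J.U., Diop, A. (2021). Nonparametric kernel estimation of Weibull-tail coefficient in presence of the right random censoring. arXiv:2110.04772.

[20] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[21] Zolotarev, V.M. (1986). *One-dimensional Stable Distributions*. American Mathematical Society.
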